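# Undecidability in the linear quadratic regulator problem with one positive control

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\int_0^\infty(|x|^2+u^2)\,dt$ for a continuous-time linear plant with a single non-negative control. We construct one fixed plant, rational and asymptotically stable but not controllable, whose optimal controls simulate a universal counter machine. If the machine halts, the optimal control is eventually positive and equal to the Riccati feedback. If it does not halt, the control switches on and off for ever. Hence no algorithm decides from a rational initial state whether the constraint eventually becomes inactive, and no computable function of the state bounds the time at which this happens. The exponential rate at which the finite horizon costs converge, for a given initial state, cannot be computed to within $1/100$. For three non-negative controls and a positive definite cost with cross terms, it is also undecidable whether the optimal cost is below a given rational number.

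## 1. Introduction

Without constraints, the Linear Quadratic Regulator is described completely by one Riccati equation. For positive controls, Pachter (1980) studied existence, and Heemels, van Eijndhoven and Stoorvogel (1998) obtained optimality conditions and convergent approximations. The latter paper also asked whether the optimal control can be computed explicitly, compared it numerically with the clipped Riccati feedback, and left open how large the horizon should be. The present paper establishes limits on any exact answer to these questions.

When the origin is an interior point of the control set, there is a well-known link with the unconstrained problem. After a finite transient the constraint is inactive and the Riccati feedback takes over; see Scokaert and Rawlings (1998) for discrete time and Goebel and Subbotin (2007) for continuous time. A sign constraint can remain active arbitrarily close to the origin, so the link holds for some initial states and fails for others. One would like at least to recognize the states for which it holds. We prove that no algorithm can do so, even for one fixed stable plant with a scalar control and identity weights.

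Undecidability is known for several systems with many nonlinear elements. In discrete time, it holds for the stability of saturated linear systems (Blondel *et al.* 2001), of linear plants under neural network feedback (Korda 2022) and of model predictive control with horizon one (Löfberg 2026). In continuous time, Baeumer and Kresin (2026) prove it for global attractivity of $\dot x=-x+\max(0,Ax)$, which has one rectifier per coordinate. For discrete-time systems with one switching hyperplane, Blondel and Tsitsiklis (1999) proved NP-hardness of stability.

Our problem differs from these in three ways. There is only one scalar inequality. Time is continuous and the state is finite dimensional, so there is no delay line through which that inequality could be reused exactly. Finally, the feedback cannot be chosen: it must minimize a strictly convex cost over the whole future.

Several ingredients are adapted from earlier work. Clocked registers that copy one another go back to Branicky (1995). Sharing one nonlinear element in time appears, with delay lines, in Siegelmann *et al.* (1997) and Appeltant *et al.* (2011). Baeumer and Kresin (2026) let the scale of a simulation grow to overcome errors. The exponent $3/2$ in our pulse law is familiar from grazing bifurcations (di Bernardo *et al.* 2001). That strong discounting permits complicated optimal dynamics was shown by Boldrin and Montrucchio (1986).

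Section 2 states the results and section 3 explains the mechanism. Section 4 reduces optimality to a scalar integral equation. The plant is built in section 5, and its optimal controls are analysed in section 6. Section 7 completes the proofs.

## 2. Problem formulation and results

Let $A\in\mathbb R^{n\times n}$ be Hurwitz, let $B\in\mathbb R^n$, and consider

$$\dot x=Ax+Bu,\qquad x(0)=x_0. \tag{1}$$

**Problem 1:** *Minimize $J(u)=\int_0^\infty(|x|^2+u^2)\,dt$ over all $u\in L_2[0,\infty)$ with $u\ge0$.*

The cost is continuous and strongly convex in $u$, so there is a unique optimal control. The standing assumptions of Heemels *et al.* (1998, section 7.2) all hold. We write $V(x_0)$ for the optimal cost and $V^T(x_0)$ for the optimal cost on $[0,T]$. The *Riccati feedback* is the optimal linear feedback when the constraint is dropped. We put $a_+=\max(a,0)$.

**Theorem 1—Simulation by one positive control:** *Let $E\subseteq\mathbb N$ be recursively enumerable. There are a Hurwitz matrix $A\in\mathbb Q^{n\times n}$, a vector $B\in\mathbb Q^n$, a rational $\alpha>1$ and a computable map $\nu\mapsto x_\nu\in\mathbb Q^n$ such that the optimal control and trajectory of Problem 1 from $x_\nu$ behave as follows.*

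(i) *If $\nu\in E$, then for all large $t$ the control is strictly positive and equals the Riccati feedback, and $|x(t)|\ge e^{-(\alpha-1/30)t}$.*

(ii) *If $\nu\notin E$, then every interval $[2\pi k,2\pi(k+1)]$, $k\in\mathbb N$, contains a subinterval on which $u=0$ and one on which $u>0$. For large $t$, the quantity $t^{-3}e^{\alpha t}|x(t)|$ stays between two positive constants.*

**Corollary 1:** *There is a fixed rational plant (1), with $A$ Hurwitz, for which none of the following tasks can be performed by an algorithm with input $x_0\in\mathbb Q^n\setminus\{0\}$.*

(a) *Decide whether the optimal control eventually equals the Riccati feedback, or whether it is eventually positive.*

(b) *Return, for every $x_0$, a number that bounds the zeros of the optimal control whenever that control is eventually positive.*

(c) *Compute to within $1/100$ the rate*
$$\liminf_{T\to\infty}\ -\frac1{2T}\log\big(V(x_0)-V^T(x_0)\big).$$

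**Theorem 2—The optimal cost:** *There are a fixed rational plant with $A$ Hurwitz and three non-negative controls, and a fixed rational positive definite quadratic form in $(x,u)$ as integrand, for which the following is undecidable: given rational $x_0$ and $c$, is the infinite horizon optimal cost from $x_0$ smaller than $c$?*

These results concern exact and asymptotic questions. They do not exclude approximation of the cost to a prescribed tolerance, or conservative bounds on the horizon needed for it.

## 3. Motivating example

This section is informal and is not used in the proofs.

A short push of area $m$ at time $\theta_1$ adds about $m\sin(t-\theta_1)$ to the motion of the pendulum $\ddot y+y=u$. If the pendulum is observed only at the times $\theta_2+2\pi k$, the push changes every later reading by the same amount, $m\sin(\theta_2-\theta_1)$. With more oscillators, the sine becomes a trigonometric polynomial whose values at the differences $\theta_j-\theta_l$ can be prescribed.

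Now let the control be the positive part of such a signal minus a large periodic barrier that vanishes only at the times $\theta_j$. Near $\theta_j$ the control has the form $(\sigma-av^2)_+$, where $v=t-\theta_j$ and $\sigma$ is the reading. Its area is

$$\int_{\mathbb R}(\sigma-av^2)_+\,dv=\tfrac43\,a^{-1/2}\sigma_+^{3/2}. \tag{2}$$

A single control thus acts as a network of rectifiers, one for each $\theta_j$. Pulses of positive width cause errors, so we let the barrier and the stored data grow polynomially until these errors are summable. A factor $e^{-\alpha t}$ then makes the plant stable and the optimal control nearly causal.

## 4. A scalar equation for the optimal control

Trigonometric polynomials have period $2\pi$, and are called rational if their coefficients are rational. Let $\mathcal E$ be the space with basis $t^a\cos kt$ ($0\le k\le D$) and $t^a\sin kt$ ($1\le k\le D$), where $a=0,1,2,3$. We identify it with a Euclidean space through this basis.

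Let $g\in\mathcal E$ be a rational trigonometric polynomial with $g(0)=-1$. For $f\in\mathcal E$ and locally integrable $w$, put

$$F_t(s)=f(s)+\int_0^t g(s-r)w(r)\,dr .$$

**Lemma 1—Realization:** *For every sufficiently large rational $\alpha$ there are rational matrices $A,B,K$, $X>0$, and an injective rational map $U:\mathcal E\to\mathbb R^n$, with*

$$A^TX+XA=-I,\qquad XB=-K^T. \tag{3}$$

*For $x_0=Uf$ and $u=e^{-\alpha t}w$, the solution of (1) satisfies*

$$x(t)=e^{-\alpha t}\,U F_t(t+\cdot),\qquad Kx(t)=e^{-\alpha t}F_t(t). \tag{4}$$

**Proof:** On $\mathcal E$, let $A_0$ be differentiation, $B_0=g$, and $K_0$ evaluation at zero. Since $K_0B_0=-1$, the matrix
$$X_0=K_0^TK_0+I-B_0B_0^T/|B_0|^2$$
is positive definite and satisfies $X_0B_0=-K_0^T$.

For large $\alpha$, the matrix $Q=2\alpha X_0-A_0^TX_0-X_0A_0$ is positive definite. Rational diagonalization and the four-square theorem give $Q=U^TU$ with $U$ rational and injective. Put $U^\dagger=Q^{-1}U^T$, $\Pi=I-UU^\dagger$ and

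$$A=U(A_0-\alpha I)U^\dagger-\Pi,\quad B=UB_0,\quad K=K_0U^\dagger,\quad X=U^{\dagger T}X_0U^\dagger+\tfrac12\Pi .$$

Multiplication verifies (3). Since $AU=U(A_0-\alpha I)$, $KU=K_0$, and $e^{A_0t}$ is translation by $t$, variation of constants gives (4). □

By (3), $A$ is Hurwitz, the closed loop with the *clipped feedback* $u=(Kx)_+$ is exponentially stable, and every $u\in L_2$ satisfies

$$\int_0^\infty|x|^2dt=x_0^TXx_0-2\int_0^\infty uKx\,dt. \tag{5}$$

We treat the clipped feedback together with the optimal control, since Theorem 2 needs it.

**Lemma 2—Near causality:** *Let $\alpha\ge4\|g\|_\infty$ and $x_0=Uf$. Let $u=e^{-\alpha t}w$ be either the optimal control or the control generated by the clipped feedback. Then $w$ is continuous and*

$$w(t)=\big(F_t(t)+d(t)\big)_+,\qquad |d(t)|\le\|g\|_\infty\int_t^\infty e^{-2\alpha(s-t)}w(s)\,ds. \tag{6}$$

*Moreover,*

$$Z(t):=\int_t^\infty e^{-\alpha(s-t)}w(s)\,ds\le2\int_t^\infty e^{-\alpha(s-t)}F_t(s)_+\,ds. \tag{7}$$

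**Proof:** For the clipped feedback, (6) holds with $d=0$, and $u\in L_1$.

For the optimal control, put $f_\alpha=e^{-\alpha t}f$. Let $\mathcal K$ be the symmetric integral operator on $[0,\infty)$ with kernel $e^{-\alpha|t-s|}g(|t-s|)$. By (4) and (5),
$$J(u)=x_0^TXx_0+\|u\|_2^2-2(u\,|\,f_\alpha)-(u\,|\,\mathcal Ku).$$
The optimality condition on the cone $u\ge0$ is therefore $u=(f_\alpha+\mathcal Ku)_+$.

The norm of $\mathcal K$ is at most $1/2$ on both $L_1$ and $L_2$. Fixed point iteration from zero converges in both spaces, so $u\in L_1$. The equation also shows that $u$ is continuous. Multiplication by $e^{\alpha t}$ gives (6), with
$$d(t)=\int_t^\infty e^{-2\alpha(s-t)}g(s-t)w(s)\,ds .$$

In both cases $Z(t)$ is finite, and for $s\ge t$,
$$w(s)\le F_t(s)_++\|g\|_\infty\int_t^sw(r)\,dr+\|g\|_\infty\int_s^\infty e^{-2\alpha(r-s)}w(r)\,dr .$$
Multiply by $e^{-\alpha(s-t)}$ and integrate over $s\ge t$. By Fubini's theorem, each of the last two terms contributes at most $\|g\|_\infty Z(t)/\alpha\le Z(t)/4$. This proves (7). □

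The right side of (7) depends only on the past of $w$. This allows us to analyse the optimal control by induction forward in time.

## 5. Construction of the plant

### 5.1. *The machine*

A counter machine has finitely many counters with values in $\mathbb N$ and finitely many instructions. An increment instruction adds one to a counter and jumps. A test instruction has two branches: it jumps to one place if a counter is zero, and otherwise decrements that counter and jumps to another. The halting instruction $H$ jumps to itself. For every recursively enumerable $E$ there is a machine which, started with counters $(\nu,0,\dots,0)$, reaches $H$ exactly when $\nu\in E$ (Minsky 1967). Fix such a machine.

We use vectors $\xi=(e,y,\kappa)$, where $e$ is a scale, $y$ has one coordinate per instruction, and $\kappa$ has one per counter. The configuration after $i$ steps is $\bar\xi_i=(1,y,\kappa)$, with $y$ the unit vector of the current instruction.

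Put $S(a)=(3a-e)_+-(3a-2e)_+$. Give the single branch of an increment or halting instruction $q$ the indicator $S(y_q)$. If $q$ tests counter $m$, give its zero branch the indicator $S(y_q-\kappa_m)$ and its other branch $S(y_q)-S(y_q-\kappa_m)$.

The map $\Phi$ keeps $e$ and replaces $y_q$ by the sum of the indicators of the branches leading to $q$. To each counter it adds the indicators of the branches that increment it, and subtracts those of the branches that decrement it. Thus
$$\Phi(\xi)=\Phi_0\xi+\Phi_1(\Phi_2\xi)_+$$
with integer matrices $\Phi_0,\Phi_1,\Phi_2$. For $e>0$, we have $S(a)=0$ if $a\le e/3$ and $S(a)=e$ if $a\ge2e/3$. Consequently

$$|\xi/e-\bar\xi_i|_\infty\le\eta\le\tfrac1{10}\quad\Longrightarrow\quad|\Phi(\xi)/e-\bar\xi_{i+1}|_\infty\le\eta. \tag{8}$$

We put $\Psi=\frac53\Phi$ and fix the constants
$$\lambda=\frac2\pi=0.636\ldots,\qquad \beta=\exp\frac{\pi^2}{6\sqrt3},\qquad \mu=\log_\beta\frac53=0.537\ldots$$
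Let $L=2^\nu L_0$, where $L_0$ is a large integer to be chosen last, and write $\tau=t+L$.

### 5.2. *Slots and registers*

There will be finitely many *slots*, numbered $j=1,2,\dots$. Let $\cos\theta=3/5$ and $\sin\theta=4/5$, and let $\theta_j\in(0,2\pi)$ be $10^j\theta$ modulo $2\pi$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ (Niven 1956), so $\theta/\pi$ is irrational. Hence two sums of at most three of the $\theta_j$ agree modulo $2\pi$ only if they have the same terms.

Assign each time $t$ to the nearest of the sets $\theta_j+2\pi\mathbb Z$, and write $t\equiv\theta_j+v$. Let $M(t)=\int_0^tw$, and let $M_j(t)$ be the part of this *mass* assigned to slot $j$. Each slot has an *order* $p_j\in\{1,2,3\}$ and a *level*

$$\sigma_j(t)=\sigma_j(0)+\gamma_jt+\sum_lW_{jl}M_l(t). \tag{9}$$

We now specify these data. A *register* consists of two slots of the same order, labelled $+$ and $-$. Its content and levels are

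$$r=r(0)+M_+-M_-,\qquad \sigma_\pm=G\pm(\ell-r).$$

Here the *gate* $G$ and the *target* $\ell$ are linear forms in $\tau$ and the contents of other registers. We use the following registers, with $b=0,1,2$ read modulo 3 and with one register for each coordinate of a vector.

| Register | Order | Gate $G$ | Target $\ell$ |
|---|---|---|---|
| clock $z_b$ | 3 | $\tau$ | $-4z_{b+1}$ |
| latches $\xi^b$ | 2 | $z_b$ | $\frac53(\Phi_0\xi^{b-1}+\Phi_1\zeta^{b-1})$ |
| rectifiers $\zeta^b$ | 2 | $\Phi_2\xi^b$ | $\Phi_2\xi^b$ |
| alarm | 1 | $2y_H-e$, read from $\xi^0$ | $0$ |

We call $(\xi^b,\zeta^b)$ *block* $b$.

Compute integers $L_\lambda$ and $L_\mu$ within distance 1 of $L^\lambda$ and $L^\mu$, and put $\xi_0=L_\mu\bar\xi_0$. Initially the alarm contains zero, and
$$z=L_\lambda(-\tfrac12,1,-\tfrac12),\qquad \xi^0=\xi^2=\xi_0,\qquad \xi^1=\Psi\xi_0,\qquad \zeta^b=(\Phi_2\xi^b)_+ .$$

Let $\Gamma\ge10$ be an integer with $|W_{jl}|\le\Gamma/10$ for all register slots $j$. Add three further slots $a$, called *triggers*, of order 3 and with levels
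$$\sigma_a=\Gamma(M-M_a)-M_a-3\Gamma\tau .$$

All levels now have the form (9) with rational data. The coefficients $W_{jl}$ and $\gamma_j$ do not depend on $\nu$ or $L$. Also, $W_{jj}=-1$ and $\sigma_j(0)=O(L)$.

### 5.3. *The kernel and the initial state*

The next lemma is proved in the appendix.

**Lemma 3:** *There are rational trigonometric polynomials $\chi_j\ge0$ and $g$ such that, for all slots $j,l$,*

$$\chi_j(\theta_l+v)=\delta_{jl}+O(v^{18}),\qquad g(\theta_j-\theta_l+v)=W_{jl}+O(v^{18}), \tag{10}$$

*and*

$$|g|\le2\Gamma,\qquad\int_0^{2\pi}|g-\Gamma|\le\frac1{30},\qquad\sum_{a\text{ trigger}}g(\theta_a-t)\ge\frac\Gamma2\quad\text{for all }t. \tag{11}$$

In particular $g(0)=-1$. With $h_l(t)=2-2\cos(t-\theta_l)$, define

$$\rho=\tau^3\prod_lh_l^9+\sum_l\tau^{p_l}\chi_lh_l,\qquad f=\sum_l(\sigma_l(0)+\gamma_lt)\chi_l-\rho. \tag{12}$$

For $t\equiv\theta_j+v$, and some constant $c>0$,

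$$\rho(t)\ge c(\tau^3v^{18}+\tau^{p_j}v^2),\qquad\rho(t)=\tau^{p_j}v^2+O(\tau^{p_j}v^4+\tau^3v^{18}). \tag{13}$$

For small $v$ this follows from (10). For the remaining $v$, the product in (12) is bounded away from zero.

Choose $D$, independently of $\nu$ and $L$, so that $f,g\in\mathcal E$. Apply Lemma 1 with $\alpha\ge80\Gamma$. This fixes the plant. The initial state is $x_\nu=Uf$, which is rational and, for any fixed $L_0$, computable from $\nu$.

## 6. Optimal controls

Let $w$ be either function of Lemma 2. The positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the fixed data of the construction, and not on $\nu$, $L$ or time. A term $o(1)$ tends to zero as $L_0\to\infty$, uniformly in $\nu$ and time. We impose finitely many lower bounds on $L_0$.

### 6.1. *Pulses*

Put $t_k=2\pi k$ and $\tau_k=t_k+L$. *Period* $k$ is $[t_k,t_{k+1})$. In subsections 6.1–6.3, levels, contents and $\tau$ are read at the start of a period unless another time is indicated.

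**Definition 1—Regular period:** A period is *regular* if, at its start and at the start of every earlier period,

$$M\le\tau^{1.1},\qquad|z_b|\le\tau^{0.64},\qquad|r|\le\tau^{0.6}\quad\text{for every other register}. \tag{14}$$

Period 0 is regular, because $\nu\le\log_2L$.

**Lemma 4—Pulse law:** *In a regular period, $w$ vanishes wherever $|v|>\tau^{-1/6}$, and slot $j$ receives the mass*

$$m_j=\tfrac43\,\tau^{-p_j/2}(\sigma_j+\varepsilon_j)_+^{3/2},\qquad|\varepsilon_j|\le\tau^{1/2}. \tag{15}$$

**Proof:** We use induction on the period $k$. By (14), $\sigma_j=O(\tau^{1.1})$ if $p_j=3$, and $\sigma_j=O(\tau^{0.64})$ otherwise. The induction hypothesis gives
$$\int_0^{t_k}v(r)^{18}w(r)\,dr\le\sum_{k'<k}\tau_{k'}^{-3}\tau_{k'+1}^{1.1}=O(1).$$

Let $s\ge t_k$, with $s\equiv\theta_j+v$. If $r$ belongs to slot $l$, then (10) gives $g(s-r)=W_{jl}+O(v^{18}+v(r)^{18})$. By (9), (12) and (13),

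$$\begin{aligned}F_{t_k}(s)&=\sigma_j-\rho(s)+O\big(1+s-t_k+(s+L)^{1.1}v^{18}\big)\\&=\sigma_j-(1+O(\tau^{-1}))\rho(s)+O(1+s-t_k).\end{aligned} \tag{16}$$

By (2) and (13), the integral of $(F_{t_k})_+$ over period $k+m$ is $O(\tau^{0.46}(1+m)^{3/2})$. Hence (7) gives $Z(t_k)=O(\tau^{0.46})$.

For $t$ in period $k$, both $|d(t)|$ and $|F_t(t)-F_{t_k}(t)|$ are at most $2\Gamma e^{2\pi\alpha}Z(t_k)$. Therefore

$$F_t(t)+d(t)=\sigma_j-(1+O(\tau^{-1}))\rho(t)+O(\tau^{0.46}). \tag{17}$$

Consider the window $\tau^{p_j}v^2\le R_j$, where $R_j=\tau^{1.2}$ if $p_j=3$ and $R_j=\tau^{0.65}$ otherwise. It lies within the period and the slot. Outside it, both (17) and $\sigma_j+\tau^{1/2}-\tau^{p_j}v^2$ are negative. Inside it,
$$|v|\le\tau^{-1/6},\qquad \tau^3v^{18}\le1,\qquad \tau^{p_j}v^4\le\tau^{0.3},\qquad R_j/\tau\le\tau^{0.2},$$
so by (13) the expression (17) equals $\sigma_j-\tau^{p_j}v^2+O(\tau^{0.46})$. Throughout the slot we thus have
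$$(\sigma_j-\tau^{1/2}-\tau^{p_j}v^2)_+\le w\le(\sigma_j+\tau^{1/2}-\tau^{p_j}v^2)_+ .$$
Integration and (2) give (15). □

### 6.2. *Registers*

Put $T_i=L\beta^i$. *Epoch* $i$ consists of the periods with $T_i\le\tau<T_{i+1}$. The value $\tau=\sqrt\beta\,T_i$ divides it into two halves, each containing at least $cT_i$ periods.

**Lemma 5—The clock:** *At the start of any period of epoch $i$ whose predecessors are regular, $|z_b|\le2\tau^\lambda$ and $z_i\le-\tau^\lambda/3$. Moreover, $z_{i+1}\ge0$ in the first half of the epoch and $z_{i+2}\ge0$ in the second half.*

**Proof:** By (14) and (15), the slots of a clock register receive

$$m_\pm=\tfrac43\pm2(\ell-r)/\tau+O(\tau^{-1/2}). \tag{18}$$

Define $(\Lambda z)_b=-z_b-4z_{b+1}$. Since $\lambda\log(\tau_{k+1}/\tau_k)=4/\tau_k+O(\tau_k^{-2})$, we obtain
$$z(t_{k+1})=(\tau_{k+1}/\tau_k)^{\lambda\Lambda}z(t_k)+O(\tau_k^{-1/2}).$$
The matrix $\Lambda$ is normal, with eigenvalues $-5$ and $1\pm2\sqrt{-3}$. Thus $\|s^{\lambda\Lambda}\|=s^\lambda$ for $s\ge1$. Summing the errors gives
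$$z=(\tau/L)^{\lambda\Lambda}z(0)+O(\tau^\lambda L^{1/2-\lambda}).$$

On the vector with coordinates $\cos(\psi-2\pi b/3)$, the matrix $\Lambda$ acts as $1+2\sqrt3\,d/d\psi$. Hence
$$z_b=-\tau^\lambda\big(\cos(\psi-2\pi b/3)+o(1)\big),\qquad\psi=\tfrac{2\pi}3\log_\beta(\tau/L)-\tfrac\pi3 .$$
In epoch $i$, the angle $\varphi=\psi-2\pi i/3$ runs through $[-\pi/3,\pi/3)$. Up to $o(1)$, the numbers $z_i,z_{i+1},z_{i+2}$, divided by $\tau^\lambda$, are $-\cos\varphi$, $\cos(\varphi+\pi/3)$ and $\cos(\varphi-\pi/3)$. The claims follow. □

Define the *aim* of a latch or of the alarm to be $\ell$, and the aim of a rectifier to be $\ell_+$.

**Lemma 6—Tracking:** *Consider a register other than a clock in a regular period, and put $\delta=\tau^{1/2}$. Its content changes by at most $\delta$. If the content is at distance at least $3\delta$ from the aim, it does not move away from the aim. In that case it moves towards the aim by at least $\tau^{-1/4}$, provided the register is a rectifier or a latch with $G\ge0$. If $G+|\ell-r|\le-\delta$, neither slot receives mass.*

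**Proof:** The masses (15) are $O(\tau^{0.46})$, which proves the first claim. The last claim is immediate from (15).

If $\ell-r\ge3\delta$, then $\sigma_+-\sigma_-\ge6\delta$, so $m_+\ge m_-$. If also $G\ge0$, then $\sigma_+\ge3\delta$. For order 2 this gives
$$m_+-m_-\ge\tfrac43(2\delta)^{3/2}/\tau\ge\tau^{-1/4}.$$
The case $r-\ell\ge3\delta$ is symmetric.

It remains to treat a rectifier with $\ell<0$. A rectifier has $\sigma_-=r$, so its content can decrease only when $r>-\delta$. It starts non-negative, and hence always satisfies $r\ge-2\delta$. Only the case $r\ge3\delta$ can therefore occur. Then $\sigma_-\ge3\delta$ and $\sigma_+=2\ell-r\le-3\delta$, and the same estimate applies. □

Suppose that, during consecutive regular periods of epoch $i$, the aim stays in an interval $\mathcal I$. Let $\mathcal I'$ be its closed $4T_{i+1}^{1/2}$-neighbourhood. Lemma 6 has two consequences.

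**(A)** The content stays in the convex hull of $\mathcal I'$ and its starting value. Once in $\mathcal I'$, it remains there.

**(B)** The content of a rectifier, or of a latch whose gate stays non-negative, enters $\mathcal I'$ within $T_i^{0.9}$ periods. Indeed, by (14) it has a distance $O(T_i^{0.6})$ to cover, and it covers at least $cT_i^{-1/4}$ per period.

Lemma 6 also shows that the alarm always satisfies $|r|\le4\tau^{1/2}$ after regular periods.

### 6.3. *The simulation*

Let $\xi_i$ be the content of the latches of block $i$ (modulo 3) at the start of epoch $i$. Let $e_i$ be its scale coordinate, and put $\xi_{-1}=\xi_0$.

**Lemma 7:** *At the start of any period of epoch $i$ whose predecessors are regular, the following hold.*

(i) *The latches of block $i$ contain $\xi_i$. Every latch is within $O(T_i^{1/2})$ of the convex hull of the corresponding coordinates of $\xi_{i-1},\xi_i,\Psi\xi_i,\Psi^2\xi_i$.*

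(ii) *$e_i=(1+o(1))T_i^\mu$ and $\xi_i/e_i=\bar\xi_i+o(1)$.*

(iii) *All latches and rectifiers are $O(T_i^{0.55})$.*

**Proof:** Say that a block *holds* $\xi$ if its contents are $(\xi,(\Phi_2\xi)_+)+O(T_i^{1/2})$.

During epoch $i$, the latches of block $i$ have $G\le-\tau^\lambda/3$ and $|\ell-r|=O(\tau^{0.6})$. They receive no mass and remain equal to $\xi_i$.

Suppose that the whole epoch is regular. Apply (B), followed by (A), to these registers in turn:

1. the rectifiers of block $i$;
2. the latches of block $i+1$, in the first half of the epoch;
3. the rectifiers of block $i+1$;
4. the latches of block $i+2$, in the second half;
5. the rectifiers of block $i+2$.

Lemma 5 supplies the required gate signs, and each stage takes at most $T_i^{0.9}$ periods. At the end of the epoch, blocks $i,i+1,i+2$ hold $\xi_i,\Psi\xi_i,\Psi^2\xi_i$. The error constants come from this fixed chain of Lipschitz maps. They do not depend on $i$ or on the errors at the start of the epoch. In particular,

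$$\xi_{i+1}=\Psi\xi_i+O(T_i^{1/2}). \tag{19}$$

It follows that at the start of epoch $i$, blocks $i,i+1,i+2$ hold $\xi_i,\Psi\xi_i,\xi_{i-1}$. For $i=0$ this is the initial condition. Apply (A) along the same chain, now from the start of the epoch. Blocks $i$ and $i+1$ continue to hold $\xi_i$ and $\Psi\xi_i$. Each latch of block $i+2$ stays between the corresponding coordinates of $\xi_{i-1}$ and $\Psi^2\xi_i$, up to $O(T_i^{1/2})$. This proves (i). It also bounds all latches and rectifiers by
$$C\big(|\xi_{i-1}|+|\xi_i|+T_i^{1/2}\big).$$

Since $\beta^\mu=5/3$, equation (19) gives
$$e_{i+1}/T_{i+1}^\mu=e_i/T_i^\mu+O(T_i^{1/2-\mu}).$$
The sum of these errors is $o(1)$, which proves the first part of (ii). Next, $|\bar\xi_i|=O(1+\nu+i)=O(\log T_i)$. Put $\eta_i=|\xi_i/e_i-\bar\xi_i|_\infty$. As long as $\eta_i\le1/10$, (8) and (19) give
$$\eta_{i+1}\le\eta_i+O(T_i^{1/2-\mu}\log T_i).$$
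We have $\eta_0=0$, and the sum of these errors is again $o(1)$. This proves (ii), and (iii) follows. □

**Lemma 8—Detection of halting:** *If the machine has not halted after $i+2$ steps, then all periods of epochs $0,\dots,i$ are regular, and each has total mass between $7$ and $9$. If the machine halts, then $M(t)>(t+L)^{1.1}$ for some $t$.*

**Proof:** By Lemmas 5–7, the register bounds in (14) hold at the start of any period whose predecessors are regular. So a first irregular period can only violate the bound on $M$.

Suppose the machine has not halted after $i+2$ steps, and consider a regular period in epochs $0,\dots,i$. By Lemma 7 and (8), block 0 has $y_H=o(1)\tau^\mu$ and $e\ge c\tau^\mu$. The alarm therefore receives no mass.

The six clock slots receive $8+o(1)$ by (18). The latches and rectifiers receive $O(\tau^{-0.04})$ by (15). If $M(t_k)\le9k$, then $M(t_k)\le2\tau_k$, so the triggers have levels at most $-\Gamma\tau_k$ and receive nothing. Induction on $k$ proves the first assertion.

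Suppose now that the machine halts and that all periods are regular. In every late epoch with $i\equiv0\pmod 3$, the alarm has gate $(1+o(1))T_i^\mu$. One of its levels is at least this large, so it receives at least $\tau^{0.29}$ per period. At the end of the epoch, $M\ge cT_i^{1.29}$. This contradicts (14). □

### 6.4. *After halting*

Once the mass is large, the pulses need no longer be narrow. The global properties (11) then replace the pulse law.

**Lemma 9—Escape:** *If $M(t)\ge(t+L)^{1.1}$ at some time, then for all large $t$,*
$$w(t)>0,\qquad F_t(t)\ge\Gamma M(t)/3,\qquad M(t)\ge e^{0.035t}.$$

**Proof:** *Step 1: $M\ge\tau^4$ at some time.* Suppose not, and write $N(\tau)=M(\tau-L)$. Let $T\ge L$ satisfy $N(T)\ge T^{1.1}$.

Take a period $k$ contained in $T\le\tau\le2T$, with total mass $m^{(k)}$. For a trigger $a$ and $|v|\le T^{-0.96}$, equations (12) and (13) give $f(t_k+\theta_a+v)\ge-CT^{1.08}$. Split the integral in $F_t(t)$ at $t_k$. By (6) and (11),
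$$\sum_a(w+|d|)(t_k+\theta_a+v)\ge\tfrac\Gamma4N(T)-6\Gamma m^{(k)} .$$
Integrate over $v$ and sum over these periods, of which there are at least $cT$. This gives
$$2N(2T)+\int_{T\le\tau\le2T}|d|\,dt\ge cT^{0.04}N(T).$$

By (6) and Fubini's theorem, the integral is at most
$$\frac\Gamma\alpha\Big(N(3T)+\int_{3T}^\infty e^{-2\alpha(\tau-2T)}\,dN(\tau)\Big)\le N(3T)+1,$$
where we used $N(\tau)<\tau^4$. For large $L_0$ we conclude that $N(3T)\ge3^5N(T)$. The argument applies again at $3T$. Hence $N(3^mT)\ge3^{5m}N(T)$ for all $m$, which contradicts $N(\tau)<\tau^4$.

*Step 2: exponential growth.* Let $M(t_*)\ge(t_*+L)^4$. Since $|f|\le C\tau^3$ and $\alpha\ge80\Gamma$, (6) and (7) give at all times

$$|d(t)|\le2\Gamma Z(t)\le\Gamma M(t)/10+C\tau^3. \tag{20}$$

Suppose $M=M(t)\ge\tau^4/2$, and put $m=M(t+2\pi)-M$. For $s\in[t,t+2\pi]$,
$$w(s)\ge\int_0^tg(s-r)w(r)\,dr-2\Gamma m-\Gamma(M+m)/10-C\tau^3 .$$
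The mean of $g$ is at least $0.9\Gamma$, and $C\tau^3\le\Gamma M/10$. Averaging over $s$ yields $m/(2\pi)\ge0.7\Gamma M-2.1\Gamma m$, so $m\ge M/4$.

The condition $M\ge\tau^4/2$ holds on $[t_*,t_*+2\pi]$ by monotonicity, and the last inequality propagates it to all later times. Hence

$$M(t+2\pi)\ge\tfrac54M(t),\qquad t\ge t_*. \tag{21}$$

The growth claim follows, because $\log(5/4)>0.035\cdot2\pi$.

*Step 3: positivity.* For $t\ge t_*$, (6) and (20) give $w(t)\le3\Gamma M(t)$. Divide $[t_*,t]$ into intervals of length $2\pi$, counted backwards from $t$. By (11) and (21),
$$\Big|\int_0^t(g(t-s)-\Gamma)w(s)\,ds\Big|\le3\Gamma M(t_*)+\frac{3\Gamma M(t)}{30}\sum_{k\ge0}\Big(\frac45\Big)^k=3\Gamma M(t_*)+\frac\Gamma2M(t).$$
Thus $F_t(t)\ge\Gamma M(t)/2-3\Gamma M(t_*)-C\tau^3$, which exceeds $\Gamma M(t)/3$ for large $t$. Now (6) and (20) give $w(t)>0$ for large $t$. □

## 7. Proofs of the main results

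**Proof of Theorem 1:** Let $\nu\notin E$. By Lemma 8, every period is regular and has positive mass. By Lemma 4, the continuous function $w$ also vanishes on a subinterval of every period. Moreover $M(t)=O(\tau)$, so (12) gives

$$F_t(t+\cdot)=-\tau^3q(t+\cdot)+O(\tau^2)\quad\text{in }\mathcal E,$$

where $q=\prod_lh_l^9+\sum_{p_l=3}\chi_lh_l$ is a non-negative, non-zero trigonometric polynomial. Together with (4), this proves (ii).

Let $\nu\in E$. Lemmas 8 and 9, with (4), give eventual positivity and the lower bound on $|x(t)|$. Choose $t_0$ with $u>0$ on $[t_0,\infty)$. This tail is optimal for the initial state $x(t_0)$. Its optimality condition $u=(u-\frac12\nabla J(u))_+$ then forces $\nabla J(u)=0$. By convexity the tail is also optimal without the constraint, so it is given by the Riccati feedback. □

**Proof of Corollary 1:** Take $E$ to be the halting set of a universal machine.

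(a) In case (ii) of Theorem 1, the control is not eventually positive. It is also not analytic on any half-line, so it cannot eventually come from a linear feedback. Either decision procedure would therefore decide $E$.

(b) Given such a bound for $x_\nu$, compute an $i$ for which epoch $i$ starts after it. If $\nu\in E$, the machine must halt within $i+2$ steps, since otherwise Lemmas 4 and 8 give zeros of $u$ in epoch $i$. This would decide $E$.

(c) Let $(x,u)$ be optimal on $[0,\infty)$, and let $\gamma$ be the $L_2$-gain of (1) from control to state. We claim that

$$V(x(T))\le V(x_0)-V^T(x_0)\le(1+\gamma^2)V(x(T)). \tag{22}$$

The cost of $u$ on $[0,T]$ is $V(x_0)-V(x(T))$, which proves the left inequality.

For the right one, let $\tilde u$ be supported in $[0,T]$ with $u+\tilde u\ge0$, and let $\tilde x$ be its response from the zero state. Optimality gives $\int_0^\infty(x^T\tilde x+u\tilde u)\,dt\ge0$. Adding $\tilde u$ therefore changes the cost on $[0,T]$ by at least
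$$\|\tilde u\|_2^2-2\int_T^\infty x^T\tilde x\,dt\ \ge\ \|\tilde u\|_2^2-2\gamma\|\tilde u\|_2V(x(T))^{1/2}\ \ge\ -\gamma^2V(x(T)).$$
This proves (22).

The function $V$ lies between two positive definite quadratic forms, namely the unconstrained optimal cost and the cost of $u=0$. By (22) and Theorem 1, the rate at $x_\nu$ equals $\alpha$ if $\nu\notin E$, and is at most $\alpha-1/30$ if $\nu\in E$. An approximation to within $1/100$ would decide $E$. □

**Proof of Theorem 2:** Keep the same $E$ and plant. Let $x^\circ$ be the trajectory from $x_\nu$ under the clipped feedback, to which section 6 also applies.

The coefficient of the basis function $1$ in $F_t(t+\cdot)$ is
$$\bar gM(t)-(\bar q+o(1))\tau^3,$$
where $\bar g>0$ and $\bar q>0$ are the means of $g$ and $q$. If $\nu\notin E$, it is negative for all $t\ge0$ by Lemma 8. If $\nu\in E$, it is eventually positive by Lemma 9. By (4), there is thus a fixed rational row vector $R$, scaled so that $|R|<1$, such that $Rx^\circ(t)>0$ for some $t$ exactly when $\nu\in E$.

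Consider $\dot x=Ax+Bu_1$ with controls $u_1,u_2,u_3\ge0$ and the positive definite integrand
$$|x|^2-(Rx)^2+u_1^2+(u_2+Kx)^2+(u_3-Rx)^2 .$$
By (5), the cost from $x_\nu$ equals

$$x_\nu^TXx_\nu+\int_0^\infty\big[u_1^2-2u_1Kx+(u_2+Kx)^2\big]dt+\int_0^\infty\big[u_3^2-2u_3Rx\big]dt. \tag{23}$$

The minimum of the first bracket over $u_1,u_2\ge0$ is $-(Kx)_+^2+(Kx)_+^2=0$. It is attained at $u_1=(Kx)_+$ and $u_2=(-Kx)_+$. Hence
$$u^\circ=\big((Kx^\circ)_+,\,(-Kx^\circ)_+,\,0\big)$$
has the rational cost $c_\nu=x_\nu^TXx_\nu$.

If $\nu\in E$, replacing the third component by $(Rx^\circ)_+$ gives a strictly smaller cost.

If $\nu\notin E$, take any admissible $u$, with trajectory $x$, and let $0<\varepsilon\le1$. Since $Rx^\circ\le0$, (23) shows that the cost of $u^\circ+\varepsilon(u-u^\circ)$ is at least
$$c_\nu-2\varepsilon^2\int_0^\infty u_3R(x-x^\circ)\,dt .$$
All admissible directional derivatives at $u^\circ$ are therefore non-negative, and $u^\circ$ is optimal by convexity.

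The optimal cost is thus smaller than $c_\nu$ exactly when $\nu\in E$. □

## 8. Conclusions

One sign constraint on one control suffices for a strictly convex, time-invariant regulator to carry out arbitrary computations. No effective theory covering all stable single-input plants can therefore determine whether an optimal positive control ends in the Riccati feedback, bound the time at which it does so, or compute the convergence rate of the finite horizon costs at a given state.

The plant has a large dimension, which we have not tried to reduce. It also uses uncontrollable stable modes to generate the barrier. We do not know whether Corollary 1 holds for a controllable plant, or whether Theorem 2 holds with fewer than three controls.

## Appendix

**Proof of Lemma 3:** We first record a standard combination of approximation and interpolation. Take finitely many angles, distinct modulo $2\pi$, with rational sine and cosine. Let $\phi$ be a smooth periodic function whose derivatives of orders $0,\dots,17$ at these angles are rational. Then $\phi$ is a uniform limit of rational trigonometric polynomials with exactly those derivatives.

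Indeed, by Hermite interpolation, the map from trigonometric polynomials of a fixed large degree to these derivative data is surjective. Its matrix is rational, so it has a rational right inverse. Approximate $\phi$ in $C^{17}$ by rational trigonometric polynomials, and use this right inverse to correct the small rational errors in the data.

All $\theta_j$ and their differences have rational sine and cosine. For $\chi_j$, take the square of a rational trigonometric polynomial that equals $\delta_{jl}+O(v^{18})$ at each $\theta_l+v$.

To construct $g$, let $\mathcal Z$ be the set of differences $\theta_j-\theta_l$ modulo $2\pi$, with $j$ a register slot and $l$ any slot. By the property of sums in subsection 5.2, the differences of all ordered pairs of distinct slots are distinct and non-zero. In particular, $\theta_a-\theta_l\notin\mathcal Z$ when $a$ is a trigger and $l\ne a$.

We claim that the three sets $\theta_a-\mathcal Z$ have no common point. Suppose that $t$ is one, and write $\theta_a-t\equiv\theta_j-\theta_l$ for one trigger $a$, with $j$ a register slot. For another trigger $a'$, write $\theta_{a'}-t\equiv\theta_{j'}-\theta_{l'}$ in the same way. Then
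$$\theta_a+\theta_l+\theta_{j'}\equiv\theta_{a'}+\theta_{l'}+\theta_j .$$
The term $\theta_{a'}$ must occur on the left, so $l=a'$. This cannot hold for both remaining triggers, which proves the claim.

Choose a smooth periodic $\phi$ with values in $[-\Gamma/10,\Gamma]$ that equals $W_{jl}$ near each point $\theta_j-\theta_l$ of $\mathcal Z$, and equals $\Gamma$ outside a small neighbourhood of $\mathcal Z$. The requirements at zero agree, because $W_{jj}=-1$.

If the neighbourhood is small enough, then $\phi=W_{jl}$ near $\theta_j-\theta_l$ for all slots, including the triggers, and $\int_0^{2\pi}|\phi-\Gamma|\le1/60$. By the claim, we may also assume that for each $t$ at least one of the three numbers $\phi(\theta_a-t)$ equals $\Gamma$. Their sum is then at least $0.8\Gamma$. A sufficiently close approximation $g$ of $\phi$, with the same derivative data at all the differences, satisfies (10) and (11). □
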